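\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Words that state their own length]{Words that state their own length:\\ Short proofs of monoid expansion theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aksenov, Bodnia, Freedman and Mulligan model a mathematical definition as a macro, an extra generator adjoined to a monoid.
Their main result contrasts the free abelian monoid $A_n$ with the free monoid $F_n$, $n\ge2$.
Logarithmically many macros can give exponential expansion in $A_n$.
Polynomially many give only linear expansion in $F_n$, where nevertheless some macro set of vanishing density gives superlinear expansion.
The last statement is the hardest, and their proof of it is probabilistic.
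We prove it in two paragraphs by taking as macros the words that begin with their own length.
The density at length $r$ improves from $O(1/\log r)$ to less than $2/r$, and the lower bound on the expansion improves from $e^{c\sqrt s}$ to $\lfloor e^{s/(2n)}\rfloor$.
We also derive the linear bound, with its explicit constant, from one generating-function inequality.
\end{abstract}

\maketitle

\section{Introduction}

The idea of this paper is to let a word tell us where to cut it.
Read its first few letters as a number, and cut off that many letters.
The piece removed is a rare kind of word, since it begins with its own length.
Yet every word can be used up in logarithmically many such cuts.

This observation proves the hardest part of the main result of Aksenov, Bodnia, Freedman and Mulligan \cite{ABFM}.
They ask how far $s$ symbols can reach in a monoid once certain elements, the \emph{macros}, have been given one-symbol names.
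Their answer, stated in terms of an expansion function $f_{G'}(s)$, has three parts.
In the free abelian monoid $A_n$, the powers of a fixed base give exponential expansion \cite[Theorem~1]{ABFM}.
In the free monoid $F_n$ with $n\ge2$, polynomially many macros of each length give only linear expansion \cite[Theorem~4]{ABFM}.
In the same monoid, a suitable macro set of vanishing density gives expansion at least $e^{c\sqrt s}$ for large $s$ \cite[Theorem~5]{ABFM}.

We prove all three parts at full strength.
For the first (Theorem~\ref{thm:place}) the original digit count is already short, and we include it for completeness.
For the second (Theorem~\ref{thm:linear}), one inequality replaces a count over compositions and the estimates that go with it.
The main simplification is in the third (Theorem~\ref{thm:self}).
The proof in \cite{ABFM} combines a random family of macros with a family of periodic words.
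It needs a lemma on overlapping substrings, a Chernoff bound, a union bound and two applications of Borel--Cantelli.
Ours needs the uniqueness of base-$n$ expansions, and it yields an explicit, sparser macro set with a better expansion bound.

The closest earlier work is \cite{ABFM} itself.
Its December 2026 revision keeps the original arguments, and we know of no other proofs of its two free-monoid theorems.
From its probabilistic proof we retain the outer loop: remove a fixed fraction of the word and repeat.
Our other two devices come from coding theory.
Starting a string with its length, and omitting a leading $1$, are familiar from the codes of Elias \cite{Elias}.
Raising a weighted sum of words to a power is Karush's method for McMillan's inequality \cite{Karush}.
A related problem, covering a language of zero entropy by a fixed power of a smaller language, is studied in \cite{CFPZ}.

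Section~\ref{sec:models} contains the definitions and the three proofs, and Section~\ref{sec:discussion} explains why randomness can be avoided.
Appendix~\ref{app}, on which nothing else depends, shortens the proof of \cite[Theorem~2]{ABFM} and gives a second construction in $F_n$.
We do not revisit the application of Waring's theorem in \cite[Theorem~3]{ABFM}, or that paper's appendix and empirical study.

\section{Monoid Models}\label{sec:models}

We use the notation of \cite{ABFM}.
Both $A_n=\N^n$ and the monoid $F_n$ of finite strings are generated by $G=\{a_1,\dots,a_n\}$.
A \emph{macro set} is a subset $M$ of the monoid, and $G'=G\cup M$.
We may and do assume that the identity is not a macro.
Let $|w|_G$ and $|w|_{G'}$ be the least numbers of factors from $G$ and from $G'$ needed to write $w$.
Let $B_G(r)$ and $B_{G'}(s)$ be the corresponding closed balls, and put $S_r=\{w:|w|_G=r\}$.
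The \emph{expansion function} is
\[
f_{G'}(s)=\sup\{r\in\N: B_G(r)\subseteq B_{G'}(s)\}.
\]
In $F_n$, the \emph{density} of $M$ at length $r$ is $|M\cap S_r|/n^r$.
Logarithms are natural unless a base is shown.
Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llllc}
\hline
Monoid & Macro set & Expansion & Here & In \cite{ABFM}\\
\hline
$A_n$ & powers of $b$ & $\Theta(b^{s/(n(b-1))})$ & Thm.~\ref{thm:place} & Thm.~1\\
$F_n$ & any of polynomial growth & $O(s)$ & Thm.~\ref{thm:linear} & Thm.~4\\
$F_n$ & explicit, density $<2/r$ & $\ge\lfloor e^{s/(2n)}\rfloor$ & Thm.~\ref{thm:self} & Thm.~5\\
\hline
$A_n$ & any of polylogarithmic growth & $\le e^{Ks\log s}$ & Thm.~\ref{thm:polylog} & Thm.~2\\
$F_n$ & explicit, density $O(r^{-1/2})$ & $\infty$ & Thm.~\ref{thm:two} & Thm.~5\\
\hline
\end{tabular}
\medskip
\caption{Expansion for $s\ge2$, with $n\ge2$ in the rows for $F_n$. Each theorem implies the one in the last column.}
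\label{tab}
\end{table}

\subsection{Free Abelian Monoid}

We start with place notation in its usual setting.

\begin{theorem}[Powers of a base give exponential expansion]\label{thm:place}
Let $n\ge1$ and $b\ge2$ be integers, and put $m=n(b-1)$.
The macro set $M=\{b^ja_i:1\le i\le n,\ j\ge1\}\subseteq A_n$ has $n\lfloor\log_b r\rfloor$ elements of length at most $r$ for each $r\ge1$, and
\[
b^{s/m-1}\le f_{G'}(s)\le n\,b^{s/m+1}\qquad\text{for all integers }s\ge1.
\]
\end{theorem}

\begin{proof}
The count of macros is immediate.
A shortest expression uses each $b^ja_i$, $j\ge0$, fewer than $b$ times, because $b$ copies could be traded for one $b^{j+1}a_i$.
Hence $|w|_{G'}$ is the sum of the base-$b$ digits of the coordinates of $w$.
Put $k=\lfloor s/m\rfloor$.

\textbf{Lower bound.}
An element of $B_G(b^k)$ either equals some $b^ka_i$ and costs one symbol, or has all coordinates below $b^k$ and costs at most $mk\le s$.
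So $f_{G'}(s)\ge b^k>b^{s/m-1}$.

\textbf{Upper bound.}
The element with all coordinates equal to $b^{k+1}-1$ costs $m(k+1)>s$.
So $f_{G'}(s)<nb^{k+1}\le nb^{s/m+1}$.
\end{proof}

\subsection{Free Monoid}

In $F_n$, a small macro set has too few products to cover a large sphere.
Weighting the products lets us count them all at once.

\begin{theorem}[Polynomially many macros give linear expansion]\label{thm:linear}
Let $n\ge2$, $c>0$ and $p\ge0$, and let $M\subseteq F_n$ contain at most $c\ell^p$ words of each length $\ell\ge2$.
If an integer $d\ge3$ satisfies
\begin{equation}\label{eq:d}
n^d\ge 2e(n+c)d^{p+1},
\end{equation}
as every large $d$ does, then $f_{G'}(s)<ds$ for all integers $s\ge1$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the inequality.}
For $0<x<1$ put $Z(x)=1+\sum_{g\in G'}x^{|g|_G}$.
The sum converges, since $G'$ has at most $(n+c)\ell^p$ elements of each length $\ell\ge1$.
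Suppose $B_G(r)\subseteq B_{G'}(s)$.
Each of the $n^r$ words in $S_r$ is then a product of exactly $s$ factors, each empty or in $G'$, and so contributes its own term $x^r$ when $Z(x)^s$ is multiplied out.
Thus
\begin{equation}\label{eq:Z}
(nx)^r\le Z(x)^s.
\end{equation}
Taking $x=2/3$ already gives $f_{G'}(s)=O(s)$.

\textbf{Step 2: the constant.}
Take $x=e^{-(p+1)/d}$.
From $\ell/d\le e^{\ell/d-1}$ we get $\ell^px^\ell\le(d/e)^pe^{-\ell/d}$.
Since $\sum_{\ell\ge1}e^{-\ell/d}=1/(e^{1/d}-1)<d$ and $d>e$,
\[
Z(x)<1+(n+c)\,d\,(d/e)^p<2(n+c)\,d\,(d/e)^p.
\]
If $f_{G'}(s)\ge ds$, then \eqref{eq:Z} with $r=ds$ gives $n^d\le e^{p+1}Z(x)<2e(n+c)d^{p+1}$, contrary to \eqref{eq:d}.
\end{proof}

\begin{remark}
The condition in \cite[Theorem~4]{ABFM} is $n^d>4e(n+c)d^{p+1}$, which implies \eqref{eq:d}.
\end{remark}

We come to the main construction.
Identify the $n$ letters with the digits $0,\dots,n-1$, and write $(1w_1\cdots w_k)_n$ for the integer with base-$n$ digits $1,w_1,\dots,w_k$.
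Say that a word $w_1\cdots w_r$ \emph{states its length} if
\[
r=(1w_1\cdots w_k)_n\qquad\text{for some }0\le k\le r.
\]
In particular every single letter states its length, with $k=0$.

\begin{theorem}[Words that state their length give exponential expansion]\label{thm:self}
Let $n\ge2$, and let $M\subseteq F_n$ consist of the words that state their length.
Then for all integers $r,s\ge1$,
\[
\frac{|M\cap S_r|}{|S_r|}<\frac2r
\qquad\text{and}\qquad
f_{G'}(s)\ge\bigl\lfloor e^{s/(2n)}\bigr\rfloor .
\]
\end{theorem}

\begin{proof}
\textbf{Density.}
If $r=(1w_1\cdots w_k)_n$, then $r<2n^k$, and $r$ determines both $k$ and $w_1,\dots,w_k$.
So the macros of length $r$, if there are any, share their first $k$ letters, and their density is at most $n^{-k}<2/r$.

\textbf{Expansion.}
Given a nonempty word $w=w_1\cdots w_r$, put $v_k=(1w_1\cdots w_k)_n$ for $0\le k\le r$.
Then $v_0=1$ and $v_k\ge n^k>k$.
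In particular $v_0\le r<v_r$, so some $k<r$ satisfies
\[
v_k\le r<v_{k+1}=nv_k+w_{k+1}<2nv_k .
\]
The prefix of $w$ of length $v_k$ begins with $w_1\cdots w_k$, so it is a macro.
Removing it leaves $r-v_k<r\bigl(1-\frac1{2n}\bigr)<re^{-1/(2n)}$ letters.
Repeat on the remainder, stopping if it is empty.
After at most $s$ removals, fewer than $re^{-s/(2n)}$ letters are left, and if $r\le e^{s/(2n)}$ this means none.
\end{proof}

\begin{remark}
Theorem~5 of \cite{ABFM} asserts, for each $n\ge2$, the existence of a macro set with density tending to $0$ and $f_{G'}(s)/s\to\infty$, and of constants $K,c>0$ depending only on $n$ such that
\[
B_G(r)\subseteq B_{G'}\bigl(K(\log r)^2\bigr)
\quad\text{and}\quad
f_{G'}(s)\ge e^{c\sqrt s}
\qquad\text{for all large $r$ and $s$.}
\]
Theorem~\ref{thm:self} gives $B_G(r)\subseteq B_{G'}(\lceil 2n\log r\rceil)$ for $r\ge2$.
All of these assertions follow, with $K=3n$ and $c=1$.
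\end{remark}

\begin{remark}
For $n=2$, the proof cuts the following word of length $19$ as shown:
\[
\underline{011}01001100\ \cdot\ \underline{10}1101\ \cdot\ \underline{0}1 .
\]
The pieces have lengths $11=(1\underline{011})_2$, $6=(1\underline{10})_2$ and $2=(1\underline{0})_2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Why is no randomness needed?}

The obvious way to bring place notation into $F_n$ is to name every word whose length is a power of $n$.
This gives exponential expansion, but the density equals $1$ at each length $n^k$.
Theorem~\ref{thm:self} spreads that spike evenly over the $n^k$ lengths from $n^k$ to $2n^k-1$, and lets the first $k$ letters decide which length is used.
Every sufficiently long word still has a macro prefix at this scale, while each length carries density only $n^{-k}$.

The random construction has to search for its next macro.
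It tries about $\log r$ starting positions, must handle coincidences among the candidate substrings, and spells out the skipped letters one at a time.
The coincidences are the reason for the periodic words in \cite{ABFM}, and the skipped letters account for the second factor of $\log r$.
Here the next macro always starts at the first remaining letter, so neither issue arises.

\subsection{Does this change the contrast between the two monoids?}

It does not.
The set in Theorem~\ref{thm:self} is a vanishing fraction of $F_n$, but it is still exponentially large, whereas Theorem~\ref{thm:place} uses logarithmically many macros.
What changes is the rate known to be achievable at vanishing density.
Theorem~\ref{thm:two} below shows that vanishing density alone places no upper bound on $f_{G'}(s)$ for $s\ge2$.

\appendix

\section{Two Further Expansion Theorems}\label{app}

The first result is \cite[Theorem~2]{ABFM}.
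We keep the original count and shorten the estimates that follow it.

\begin{theorem}[Polylogarithmically many macros give at most quasi-exponential expansion]\label{thm:polylog}
Let $n\ge1$ and $c,q>0$, and let $M\subseteq A_n$ satisfy $|M\cap B_G(r)|\le c(\log(e+r))^q$ for all $r\ge0$.
Then there is $K=K(n,c,q)$ such that $f_{G'}(s)\le e^{Ks\log s}$ for all integers $s\ge2$.
\end{theorem}

\begin{proof}
Suppose $B_G(r)\subseteq B_{G'}(s)$, and put $L=\log(e+r)\ge1$.
The ball $B_G(r)$ has at least $r+1$ elements, each a sum of $s$ terms from $\{0\}\cup G\cup(M\cap B_G(r))$.
Hence $r+1\le((1+n+c)L^q)^s$.
With $C=1+q+\log(1+n+c)$, this gives
\[
L\le1+\log(r+1)\le Cs(1+\log L).
\]
Since $1+\log L\le2\sqrt L$, we get $L\le(2Cs)^2$.
Substituting this on the right gives $L\le Cs(1+2\log(2Cs))$, which is at most $Ks\log s$ for all $s\ge2$ and a suitable $K=K(C)$.
Finally, $r<e^L$.
\end{proof}

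The second result is an independent proof of \cite[Theorem~5]{ABFM}.
Its density bound is weaker than that of Theorem~\ref{thm:self}, but every word needs at most two macros.
It rests on cutting a walk at its lowest point, a classical device from fluctuation theory \cite{SA,Spitzer}; see \cite{Sch} for factorizations of free monoids in general.

\begin{theorem}[Cutting at the minimum gives infinite expansion]\label{thm:two}
For $n\ge2$ there is a macro set $M\subseteq F_n$ with $f_{G'}(2)=\infty$ and $|M\cap S_r|/|S_r|\le2\sqrt{n/(r+1)}$ for all $r\ge1$.
\end{theorem}

\begin{proof}
The \emph{height} of a word is its number of $a_1$'s minus its number of $a_2$'s.
Let $U$ be the set of words whose suffixes all have height $\le0$, and $V$ the set of words whose prefixes all have height $\ge0$.
Let $M$ consist of the nonempty words in $U\cup V$.

\textbf{Expansion.}
Write any word as $uv$, where $u$ is a possibly empty prefix of least height.
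Then $u\in U$ and $v\in V$.

\textbf{Density.}
Reversing a word and exchanging $a_1$ with $a_2$ is a bijection from $U$ to $V$, so the two sets have the same density $\delta_r$ at length $r$.
Since $V$ is closed under taking prefixes, $\delta_r$ is nonincreasing.
For $u\in U$ and $v\in V$, the word $ua_2v$ determines the pair $(u,v)$, because $ua_2$ is its shortest prefix of least height.
Counting such words of length $r+1$ gives
\[
n^{r+1}\ge n^r\sum_{i=0}^r\delta_i\delta_{r-i}\ge n^r(r+1)\delta_r^2 .
\]
So $M$ has density at most $2\delta_r\le2\sqrt{n/(r+1)}$.
\end{proof}

\end{document}
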